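\documentclass[aps,pre,onecolumn,10pt]{revtex4-1}
\usepackage{amsmath,amssymb}

\newcommand{\RE}{\mathrm{Re}\,}
\newcommand{\Res}{\mathop{\mathrm{Res}}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Quaternionic R transform and random Jordan blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how much of a large non-hermitian random matrix is fixed by its quaternionic R transform. We show that the transform $\mathcal{R}(z+wj)=wj$ of the Ginibre ensemble is reproduced exactly by a direct sum of independent two-by-two Jordan blocks with eigenvalue $\lambda$ and off-diagonal entry $2\RE\nu$, where $\lambda+\nu j$ is a uniformly distributed unit quaternion. The two ensembles therefore have the same limiting singular value distribution after every complex shift. The example comes from an inversion formula for bi-unitarily invariant ensembles. A model made of two-by-two Jordan blocks exists for a truncated Haar unitary matrix precisely when the retained fraction of rows and columns is at most $(3-\sqrt3)/4$, and it exists for no product of two or more Ginibre matrices. It does not exist for the gaussian elliptic laws $\mathcal{R}(z+wj)=\mu z+wj$ with $0<|\mu|<1$ either. For these laws we prove that any block-diagonal model needs blocks of size at least $c(1-|\mu|)^{-1/60}$.
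\end{abstract}

\maketitle

\section{Introduction}

The R transform of a large hermitian random matrix determines all of its moments, and it is linear only for the semicircle law or a constant \cite{ns}. Its counterpart for non-hermitian matrices is a function of a quaternion $q=z+wj$ \cite{jnpz,fz,jn}. This function is the only input of the addition and multiplication laws \cite{jnpz,bjn}, and the associated Green's function is also used to calculate eigenvector overlaps \cite{cm,jnnpz}.

Burda and Swiech \cite{bs} expressed the quaternionic R transform through the planar cumulants of $X$ and $X^\dagger$ and classified it for gaussian ensembles. Up to a shift, a rotation and a rescaling, they found
\begin{equation}
\label{ell}
\mathcal{R}(z+wj)=\mu z+wj \ , \qquad -1\le\mu\le1 \ ,
\end{equation}
with $\mu=0$ for Ginibre matrices and $\mu=1$ for GUE matrices. The natural strengthening of these results would be a converse: that the transform (\ref{ell}) forces a matrix to be gaussian, or at least forces some of the structure of a gaussian matrix. In this paper we study how far such a converse can go.

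It is known that some information is lost. Nowak and Tarnowski \cite{nt} observed that different cumulants can multiply the same monomial in $\mathcal{R}$. Bousseyroux and Potters \cite{bp} argued by the replica method that $\mathcal{R}$ depends only on the joint law of one diagonal and one off-diagonal matrix element. For finite matrices, equality of quaternionic Green's functions is the relation of having super-identical pseudospectra \cite{fr}. It does not imply unitary equivalence, but it does imply similarity \cite{agv}. These results do not say how different from a gaussian matrix an ensemble with the transform (\ref{ell}) can be.

We show that for $\mu=0$ the converse fails badly. The Ginibre ensemble has exactly the same R transform as a direct sum of two-by-two Jordan blocks, and two is the smallest possible block size. We then prove a lower bound in the opposite direction. Blocks of size one suffice for $\mu=\pm1$, but the size needed for $|\mu|<1$ grows at least as a power of $1/(1-|\mu|)$. Thus no fixed block size serves all gaussian laws. To our knowledge both the example and the bound are new. The closest construction in spirit is Hein\"avaara's tracial joint spectral measure \cite{h}, which encodes the spectra of all real linear combinations of two hermitian matrices in one measure on the plane.

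In Section \ref{S2} we define block models. Section \ref{S3} contains the example and the inversion formula behind it. In Section \ref{S4} we prove the lower bound for elliptic laws, and in Section \ref{S5} we decide the existence of Jordan models for several non-gaussian ensembles. Applications and open questions follow. The inversion formula is derived in Appendix \ref{AA}, and two estimates used in the lower bound are proved in Appendix \ref{AB}.

\section{Quaternionic resolvents for block-diagonal matrices}
\label{S2}

In the hermitian case every Green's function is that of a diagonal matrix with independent entries. We now set up the corresponding question for non-hermitian matrices.

We describe the limit $N\to\infty$ of an ensemble by a bounded operator $X$ in a von Neumann algebra with a faithful normal tracial state $\tau$, which replaces $\lim\langle\frac1N\mathrm{Tr}\,\cdot\,\rangle$. The potential and the Green's function are
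\begin{equation}
\label{pot}
\Phi_X(q)=\tau\log\left((X-z)^\dagger(X-z)+|w|^2\right) \ , \qquad
\mathcal{G}(q)=\partial_z\Phi_X-(\partial_{\bar w}\Phi_X)\,j \ ,
\end{equation}
and the R transform is defined by $\mathcal{G}=(q-\mathcal{R}(\mathcal{G}))^{-1}$ for large $q$. The eigenvalue distribution of $X$ means its Brown measure $\frac1\pi\partial_z\partial_{\bar z}\Phi_X|_{w=0}$. From now on we take $w$ real and positive.

The potential is real-analytic for $w>0$ and equals $\log|q|^2+o(1)$ at infinity. Hence the following data determine one another: $\mathcal{R}$ near zero, $\mathcal{G}$, $\Phi_X$, and the singular value distributions of $X-z$ for all $z\in\mathbb{C}$. We call two operators \emph{equivalent} if they share these data. For large $z$ we have
\begin{equation}
\label{two}
\tau\left[\left((X-z)^\dagger(X-z)\right)^{-1}\right]=\sum_{a,b\ge0}\frac{\tau(X^aX^{\dagger b})}{z^{a+1}\bar z^{b+1}} \ ,
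\end{equation}
so equivalent operators also share $\tau(g(X)^\dagger f(X))$ for all entire functions $f,g$.

A \emph{block model of size $k$} is a bounded random matrix $Y$ of random size $p\le k$, with the trace $\tau=\langle\frac1p\mathrm{Tr}\,\cdot\,\rangle$. This notion covers all limits of block-diagonal ensembles. Suppose that the matrices $X_N$ are unitarily equivalent to direct sums of blocks of size at most $k$, and that their averaged Green's functions converge for $w>0$ to that of a bounded operator $X$. Choose one block with probability proportional to its size. The probability that its norm exceeds $C$ is at most $k$ times the mean fraction of singular values of $X_N$ above $C$. The laws of the chosen blocks are therefore tight, and any limit point is a block model equivalent to $X$.

A \emph{Jordan model} is a block model of the form
\begin{equation}
Y=\left(\begin{array}{cc}\lambda&r\\0&\lambda\end{array}\right) \ , \qquad \lambda\in\mathbb{C} \ , \quad r\in\mathbb{R} \ ,
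\end{equation}
where $r=0$ is allowed. Since $\det((Y-z)^\dagger(Y-z)+w^2)=(|z-\lambda|^2+w^2)^2+w^2r^2$, its potential for large $|q|$ is
\begin{equation}
\label{jpot}
\Phi_Y(q)=\left\langle\log(|z-\lambda|^2+w^2)\right\rangle
+\sum_{n\ge1}\frac{(-1)^{n-1}}{2n}\left\langle r^{2n}P(q,\lambda)^{2n}\right\rangle \ , \qquad
P(q,\lambda)=\frac{w}{|z-\lambda|^2+w^2} \ .
\end{equation}

The potential determines the law of $(\lambda,|r|)$. Indeed, the law of $\lambda$ is the eigenvalue distribution. For large $z$ the coefficient of $w^{2n}$ in (\ref{jpot}) is a non-zero multiple of $\langle r^{2n}|z-\lambda|^{-4n}\rangle$ plus terms with lower powers of $r$. Expanding in $1/z$ and $1/\bar z$, we recover all moments $\langle r^{2n}\lambda^a\bar\lambda^b\rangle$ by induction on $n$. So an operator has at most one Jordan model, up to the sign of $r$.

\section{Quaternionic R transform of Jordan blocks}
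\label{S3}

Let $\lambda+\nu j$ be a quaternion distributed uniformly on the unit sphere $|\lambda|^2+|\nu|^2=1$. The real number $2\RE\nu$ obeys the semicircle law, so it is a block model of size one for GUE matrices. The complex number $\lambda$ obeys the circular law. The model for Ginibre matrices uses both.

\begin{theorem}
\label{T1}
The random Jordan block
\begin{equation}
\label{J}
J=\left(\begin{array}{cc}\lambda&2\RE\nu\\0&\lambda\end{array}\right)
\end{equation}
is equivalent to the large $N$ limit of the standardized Ginibre ensemble. In particular $\mathcal{R}_J(z+wj)=wj$.
\end{theorem}

We obtain this from a formula which holds for every R-diagonal operator $X$. These operators describe the limits of bi-unitarily invariant ensembles \cite{ns}. Normalize $\tau(X^\dagger X)=1$, and define an analytic function $T(f)$ near $f=1$ by eliminating the large parameter $\zeta$ from
\begin{equation}
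\label{Tdef}
f=\tau\left(\frac{\zeta}{\zeta-X^\dagger X}\right) \ , \qquad T=\zeta\,\frac{f-1}{f} \ .
\end{equation}
Then $T(1)=1$, and $T(f)=1/S(f-1)$, where $S$ is the S transform of $X^\dagger X$.

Let $F(t)$ be the fraction of eigenvalues with $|\lambda|^2\le t$. By the theorem of Haagerup and Larsen \cite{hl}, the eigenvalue distribution is rotation invariant and is supported in the closed unit disk. If $X$ is injective and not unitary, then $F$ is the inverse of the function $1/S(f-1)$, $0<f<1$. For $0<t<1$ put
\begin{equation}
\label{mn}
m_1(t)=2\int_t^1\frac{F(s)}{s}\,ds \ , \qquad
m_n(t)=\frac{2(2n-1)}{n-1}\Res_{f=1}\left[\left(\frac{f\,(T(f)-t)^2}{(f-1)\,T(f)}\right)^{n-1}\frac{f\,T'(f)}{T(f)}\right] \quad (n\ge2) \ .
\end{equation}
Let $L(t)$ and $P_n(t)$ be the averages of $\log(|z-\lambda|^2+w^2)$ and of $P(q,\lambda)^{2n}$ over the circle $|\lambda|^2=t$. In Appendix \ref{AA} we prove that, for large $|q|$,
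\begin{equation}
\label{inv}
\Phi_X(q)=\int_{[0,1]}L(t)\,dF(t)+\sum_{n\ge1}\frac{(-1)^{n-1}}{2n}\int_0^1m_n(t)P_n(t)\,dt \ .
\end{equation}

\begin{proposition}
\label{P1}
A Jordan model is equivalent to the R-diagonal operator $X$ if and only if the law of $(\lambda,|r|)$ is invariant under rotations of $\lambda$, the variable $|\lambda|^2$ has the distribution function $F$, and for all $n\ge1$ and all continuous $g$
\begin{equation}
\label{cond}
\left\langle r^{2n}g(|\lambda|^2)\right\rangle=\int_0^1g(t)\,m_n(t)\,dt \ .
\end{equation}
\end{proposition}

The conditions are sufficient because they turn (\ref{jpot}) into (\ref{inv}). Conversely, an equivalent model has the eigenvalue distribution of $X$, so the first terms of (\ref{jpot}) and (\ref{inv}) agree. The induction at the end of Section \ref{S2} then identifies all moments $\langle r^{2n}\lambda^a\bar\lambda^b\rangle$, which gives the rotation invariance and (\ref{cond}).

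For Ginibre matrices $T(f)=f$ and $F(t)=t$. Hence $m_1(t)=2(1-t)$, and for $n\ge2$
\begin{equation}
m_n(t)=\frac{2(2n-1)}{n-1}\Res_{f=1}\frac{(f-t)^{2n-2}}{(f-1)^{n-1}}
=\frac{2(2n-1)}{n-1}\binom{2n-2}{n-2}(1-t)^n=\binom{2n}{n}(1-t)^n \ .
\end{equation}
On the unit sphere $t=|\lambda|^2$ is uniform on $[0,1]$, and the phases of $\lambda$ and $\nu$ are uniform and independent of each other and of $t$. Thus $r=2\sqrt{1-t}\cos\theta$ with $\theta$ uniform, and the conditional mean of $r^{2n}$ is $\binom{2n}{n}(1-t)^n$. This proves Theorem \ref{T1}.

\section{Gaussian elliptic ensembles}
\label{S4}

Let $k(\mu)$ be the smallest size of a block model with the R transform (\ref{ell}), and put $k(\mu)=\infty$ if there is none. Shifts, rotations and rescalings do not change the block size, so this number describes the whole five-parameter family of \cite{bs}.

\begin{theorem}
\label{T2}
(a) The law (\ref{ell}) has a Jordan model if and only if $\mu\in\{-1,0,1\}$. Moreover $k(\pm1)=1$ and $k(0)=2$.

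(b) There is an absolute constant $c>0$ such that for all $|\mu|<1$
\begin{equation}
k(\mu)\ge c\,(1-|\mu|)^{-1/60} \ .
\end{equation}
\end{theorem}

Multiplication by $i$ changes the sign of $\mu$, so we assume $\mu\ge0$.

\subsection{Jordan blocks}

The case $\mu=1$ is hermitian. For $\mu=0$ a model of size one would give a Jordan model with $r=0$, which is excluded by Theorem \ref{T1} and uniqueness.

Let $0<\mu<1$. The elliptic operator acts on the full Fock space as $X=\ell(e)+\ell(e')^\dagger$, where $\ell$ denotes creation operators and $e,e'$ are unit vectors with scalar product $\mu$ \cite{ns}. Define polynomials by $Q_0=1$, $Q_1=z$ and $Q_{n+1}=zQ_n-\mu Q_{n-1}$. The operator $Q_n(X)$ sends the vacuum to $e^{\otimes n}$. For entire functions $f=\sum a_nQ_n$ and $g=\sum b_nQ_n$ we therefore have $\tau(g(X)^\dagger f(X))=\sum a_n\bar b_n$.

Write $1=(1+\mu^{2n+2})-\mu^{2n+2}$ in this sum, and use
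\begin{equation}
Q_n(u+\mu/u)=\frac{u^{n+1}-(\mu/u)^{n+1}}{u-\mu/u}
\end{equation}
on the circles $|u|=1$ and $|u|=\sqrt\mu$. The result is
\begin{equation}
\label{split}
\begin{split}
\tau(g(X)^\dagger f(X))={}&\int_0^{2\pi}(f\bar g)(e^{i\theta}+\mu e^{-i\theta})\,|e^{i\theta}-\mu e^{-i\theta}|^2\,\frac{d\theta}{2\pi}\\
&-\int_0^\pi\!\!\int_0^\pi f(2\sqrt\mu\cos\theta)\,\overline{g(2\sqrt\mu\cos\theta')}\,\kappa(\theta,\theta')\,d\theta\,d\theta' \ ,
\end{split}
\end{equation}
where
\begin{equation}
\kappa(\theta,\theta')=\frac{4\mu}{\pi^2}\sin\theta\sin\theta'\sum_{n\ge1}\mu^n\sin n\theta\sin n\theta' \ .
\end{equation}
The last sum is a quarter of the difference between the values of $(1-\mu^2)/(1-2\mu\cos\phi+\mu^2)$ at $\phi=\theta-\theta'$ and at $\phi=\theta+\theta'$. So $\kappa>0$ on the open square.

Take $f=e^{sz}$ and $g=e^{-sz}$ with $s\to+\infty$. Then $|f\bar g|=1$ on the whole plane. The first integral in (\ref{split}) stays bounded, while the second grows exponentially. A Jordan model would instead give $\langle f\bar g+\frac12r^2f'\overline{g'}\rangle=O(s^2)$. This contradicts (\ref{two}) and proves part (a).

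\subsection{Blocks of arbitrary size}

The idea of the lower bound is that a weakly non-hermitian gaussian matrix couples the levels of its hermitian part at every distance $d$, but only with strength of order $\sqrt d$. A block must then contain many pairs of levels at each of many scales.

After rescaling, $X=H_0+i\delta K_0$, where $H_0,K_0$ are free standard semicircular operators and $\delta^2=(1-\mu)/(1+\mu)$. Let $Y=H+i\delta K$ be an equivalent block model of size $k$, with $H,K$ hermitian. Denote the eigenvalues of $H$ by $h_1,\dots,h_p$ and write $K$ in an orthonormal eigenbasis of $H$. Let $\Pi_I$ be the spectral projection of $H$ for an interval $I$.

We prove two estimates in Appendix \ref{AB}. For every interval $I$ of length $2d$, almost surely,
\begin{equation}
\label{est1}
\|\Pi_IK\Pi_I\|^2\le(8+o(1))\,d \ .
\end{equation}
With the tent function $\Lambda_d(s)=\max(0,\min(s,2d-s))$ we also have
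\begin{equation}
\label{est2}
\left\langle\frac1p\sum_{a,b}|K_{ab}|^2\Lambda_d(h_b-h_a)\right\rangle=\left(\frac{8}{3\pi^2}+o(1)\right)d^2 \ .
\end{equation}
Here $o(1)$ tends to zero when $d\to0$ and $\delta/d\to0$, uniformly over the models, their sizes and the intervals.

Choose $\omega$ uniformly in $[0,1)$, independently of $Y$. For $l\ge0$ divide the real axis into the intervals $\omega+2^{-l}[m,m+1)$, $m\in\mathbb{Z}$. Let $S_l$ be the Shannon entropy, in bits, of the distribution of $h_1,\dots,h_p$ among them. Then
\begin{equation}
\label{chain}
0\le S_0\le S_1\le\dots\le\log_2k \ .
\end{equation}
We estimate the increments one scale at a time, as is done for fractal measures \cite{hs}.

Put $d=2^{-l}$ with $l\ge1$. Consider an interval $I$ of level $l-1$ whose halves $I_-$ and $I_+$ contain $p_-$ and $p_+$ eigenvalues. The binary entropy of $(s,1-s)$ is at least $2\min(s,1-s)$, so $I$ contributes at least $2\min(p_-,p_+)/p$ to $S_l-S_{l-1}$. The matrix $\Pi_{I_-}K\Pi_{I_+}$ has rank at most $\min(p_-,p_+)$, so (\ref{est1}) gives
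\begin{equation}
\sum_{h_a\in I_-,\ h_b\in I_+}|K_{ab}|^2\le(8+o(1))\,d\,\min(p_-,p_+) \ .
\end{equation}
The probability over $\omega$ that $h_a$ and $h_b$ lie in the left and right halves of one interval of level $l-1$ is $\Lambda_d(h_b-h_a)/(2d)$. Summing over $I$, averaging over $\omega$ and $Y$, and using (\ref{est2}), we find
\begin{equation}
\langle S_l-S_{l-1}\rangle\ge\frac{2}{(8+o(1))\,d}\cdot\frac1{2d}\left(\frac8{3\pi^2}+o(1)\right)d^2=\frac1{3\pi^2}+o(1) \ .
\end{equation}

Since $3\pi^2<30$, there is an absolute constant $C$ such that the mean increment is at least $1/30$ whenever $C\delta\le2^{-l}\le1/C$. There are at least $\log_2(1/\delta)-O(1)$ such levels. By (\ref{chain}), $k\ge c\,\delta^{-1/30}$. As $\delta^2\le1-\mu$, part (b) follows.

\section{Non-gaussian ensembles}
\label{S5}

The Ginibre example belongs to a one-parameter family of Jordan models, which ends at a sharp threshold. All matrices in the following statement are taken in the limit $N\to\infty$.

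\begin{theorem}
\label{T3}
(a) The $\alpha N\times\alpha N$ corner of a Haar unitary matrix, $0<\alpha<1$, has a Jordan model if and only if $\alpha\le(3-\sqrt3)/4$.

(b) The sum of $d\ge2$ independent Haar unitary matrices has a Jordan model if and only if $d\ge4$.

(c) The product of $m\ge2$ independent Ginibre matrices has no Jordan model.
\end{theorem}

These limits are R-diagonal. After normalization, the standard rules for the S transform \cite{hl,ns} give
\begin{equation}
\label{fam}
T(f)=\frac{f}{1-\alpha+\alpha f} \ , \qquad F(t)=\frac{(1-\alpha)t}{1-\alpha t}
\end{equation}
in case (a), and $T(f)=f^m$, $F(t)=t^{1/m}$ in case (c). Free compression to a corner multiplies the cumulants of order $n$ by $\alpha^{n-1}$, while a free sum of $d$ copies multiplies them by $d$ \cite{ns}. Up to scale, case (b) is therefore case (a) with $\alpha=1/d$. Since $1/4<(3-\sqrt3)/4<1/3$, part (b) follows from part (a).

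\subsection{A necessary condition}

We show that in cases (a) and (c) a Jordan model can exist only if
\begin{equation}
\label{convex}
V(t)=\sqrt{t\,(1-F(t))^3/F(t)}
\end{equation}
is convex on $(0,1)$. Suppose that a model exists. By Proposition \ref{P1}, for almost every $t$ there is a positive, compactly supported measure $M_t$ on $[0,\infty)$ with $\int r^{2n}dM_t=m_n(t)$ for all $n\ge1$. Fix such a $t$ and define $T=T_\eta$ by
\begin{equation}
\label{lagr}
T=t+\eta\,b(T) \ , \qquad b(T)=\sqrt{T(1-F(T))/F(T)} \ .
\end{equation}
As $T$ runs from $t$ to $1$, $\eta$ increases from $0$ to $\infty$ with positive derivative. So $Z(\eta)=\int_t^{T_\eta}F(s)\,ds/s$ is real-analytic on $[0,\infty)$.

The quantity raised to the power $n-1$ in (\ref{mn}) equals $-\eta^2$. Lagrange inversion at $T=1$ therefore gives, for large $\eta$,
\begin{equation}
Z(\eta)=\sum_{n\ge1}\frac{m_n(t)}{2(2n-1)}\,(-\eta^2)^{1-n}=\frac\eta2\int r\arctan\frac r\eta\,dM_t(r) \ .
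\end{equation}
The two outer expressions agree for all $\eta>0$ by analyticity. Hence $Z(\eta)/\eta$ is convex, and the coefficient of $\eta^3$ in the expansion of $Z$ at zero is non-negative. Lagrange inversion of (\ref{lagr}) at $T=t$ shows that this coefficient is $\frac16(b^3F/t)''=\frac16V''(t)$. Thus $V$ is convex.

In case (c) the function $V$ is positive and tends to zero at both ends of $(0,1)$, so it is not convex. In case (a) put
\begin{equation}
u=1-t \ , \qquad v=1-\alpha \ , \qquad \epsilon=\alpha u/v \ .
\end{equation}
Then $V$ is proportional to $u^{3/2}/(1+\epsilon)$, and $V''$ has the sign of $3-6\epsilon-\epsilon^2$. Convexity requires $\alpha/v\le2\sqrt3-3$, that is $\alpha\le(3-\sqrt3)/4$.

\subsection{Construction below the threshold}

Assume now $\alpha\le(3-\sqrt3)/4$, so that $0<\epsilon\le2\sqrt3-3$ for all $t\in(0,1)$. Let
\begin{equation}
\psi(\theta)=\sum_{l\ge1}\epsilon^{l-1}\frac{\sin2l\theta}{l}=\frac1\epsilon\arctan\frac{\epsilon\sin2\theta}{1-\epsilon\cos2\theta} \ .
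\end{equation}
We take $|\lambda|^2=t$, a uniform independent phase of $\lambda$, and $r=2\sqrt{uv}\cos\theta$. The pair $(t,\theta)\in(0,1)\times(0,\pi/2)$ has the density
\begin{equation}
\label{dens}
\varrho(t,\theta)=\frac1{\pi v\cos\theta}\,\frac{\partial}{\partial\theta}\frac{\psi(\theta)}{\cos\theta} \ .
\end{equation}

First we check that $\varrho\ge0$. It has the sign of $\psi'\cos\theta+\psi\sin\theta$. This function vanishes at $\pi/2$ and has the derivative $(\psi''+\psi)\cos\theta$, so it suffices to show that $\psi''+\psi\le0$. With $s=\cos2\theta$ we have
\begin{equation}
\psi''=-\frac{4(1-\epsilon^2)\sin2\theta}{(1-2\epsilon s+\epsilon^2)^2} \ , \qquad \psi\le\frac{\sin2\theta}{1-\epsilon s} \ .
\end{equation}
We thus need $(1-2\epsilon s+\epsilon^2)^2\le4(1-\epsilon^2)(1-\epsilon s)$. By convexity in $s$ it is enough to check $s=\pm1$. At $s=1$ the inequality is clear. At $s=-1$ it reads $(1+\epsilon)^2\le4(1-\epsilon)$, which is our assumption.

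Next we check the moments. For $n\ge1$ integration by parts gives
\begin{equation}
\label{parts}
\int_0^{\pi/2}r^{2n}\varrho\,d\theta=\frac{4u(2n-1)}{\pi}\int_0^{\pi/2}r^{2n-2}\psi\tan\theta\,d\theta \ .
\end{equation}
For $n\ge2$ substitute $T=1+u\zeta$ in (\ref{mn}) and integrate over the circle $\zeta=e^{2i\theta}$:
\begin{equation}
m_n(t)=\frac{2(2n-1)}{n-1}\Res_{\zeta=0}\left[\left(\frac{uv(1+\zeta)^2}{\zeta}\right)^{n-1}\frac{u}{1-\epsilon\zeta}\right]
=\frac{2u(2n-1)}{\pi(n-1)}\int_0^{\pi/2}r^{2n-2}\psi'\,d\theta \ .
\end{equation}
Another integration by parts shows that this equals (\ref{parts}).

For the two lowest moments we use $\sin2l\theta/\cos\theta=2\sum_{a=1}^l(-1)^{l-a}\sin(2a-1)\theta$, which yields
\begin{equation}
\int_0^{\pi/2}\sin2l\theta\,\tan\theta\,d\theta=(-1)^{l-1}\frac\pi2 \ , \qquad
\int_0^{\pi/2}\left(\frac{\sin2l\theta}{\cos\theta}\right)'\frac{d\theta}{\cos\theta}=(-1)^{l-1}\pi l^2 \ .
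\end{equation}
Summing over $l$ and comparing with (\ref{fam}), we obtain
\begin{equation}
\int_0^{\pi/2}r^2\varrho\,d\theta=\frac{2v}{\alpha}\log(1+\epsilon)=m_1(t) \ , \qquad
\int_0^{\pi/2}\varrho\,d\theta=\frac1{v(1+\epsilon)^2}=F'(t) \ .
\end{equation}
So (\ref{dens}) is a probability density satisfying all conditions of Proposition \ref{P1}. This completes the proof of Theorem \ref{T3}. For $\alpha\to0$ the density tends to the constant $2/\pi$ and we recover (\ref{J}).

\section{Applications of the Jordan model}

For even $N$ let $J_N=U(J^{(1)}\oplus\dots\oplus J^{(N/2)})U^\dagger$, where the blocks are independent copies of (\ref{J}) and $U$ is an independent Haar unitary matrix. This ensemble is unitarily invariant. Its averaged Green's function equals the limiting Ginibre one for every even $N$.

\subsection{Non-gaussian matrices with a linear R transform}

The square of $J$ has diagonal entries $\lambda^2$ and off-diagonal entry $2\lambda r$. Hence
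\begin{equation}
\tau\left((J^{\dagger2}J^2)^2\right)=\int_0^1\left(t^4+16t^3(1-t)+48t^2(1-t)^2\right)dt=\frac{13}5 \ ,
\end{equation}
whereas the Ginibre value is $3$. The first two cumulants of the two ensembles agree, so $J$ has a non-zero planar cumulant of higher order.

Let $H_N$ be an independent standardized GUE matrix and $0\le\mu<1$. By asymptotic freeness the planar cumulants of $\sqrt{1-\mu}\,J_N+\sqrt\mu\,H_N$ are sums of those of the two terms. In the limit this ensemble has the R transform (\ref{ell}) and is not gaussian. Consequently every elliptic law of \cite{bs} with $|\mu|<1$ shares its R transform with a non-gaussian invariant ensemble. Replacing $J_N$ by $(J_N+X_N)/\sqrt2$, with $X_N$ an independent Ginibre matrix, gives examples with a smooth positive probability density.

\subsection{Singular values and eigenvectors}

The singular values of $J-z$ are the positive solutions of $s^2\pm|r|s=|z-\lambda|^2$. Theorem \ref{T1} thus has a geometric form. The limiting fraction of singular values below $s$ of a Ginibre matrix shifted by $-z$ is the normalized volume of the region
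\begin{equation}
\left\{(\lambda,\nu):\ |\lambda|^2+|\nu|^2=1 \ , \quad |z-\lambda|^2\le s^2+2s\RE\nu\right\} \ .
\end{equation}

The eigenvectors of the two ensembles are very different. Add a number $\eta_N>0$ to the second diagonal entry of each block of $J_N$. If $\eta_N\to0$ the limiting Green's function is unchanged, and the eigenvalues are almost surely simple. In each block the diagonal overlaps $O_{aa}=\langle L_a|L_a\rangle\langle R_a|R_a\rangle$ equal $1+r^2/\eta_N^2$, with mean $1+\eta_N^{-2}$. Overlaps between different blocks vanish.

The mean diagonal overlap can therefore diverge at any prescribed rate, while for Ginibre matrices it grows as $N/2$ \cite{cm}. The relation between overlaps and the second part of the Green's function \cite{jnnpz} thus needs assumptions beyond unitary invariance, even when the R transform is exactly gaussian.

\section{Conclusions}

The quaternionic R transform does not distinguish a large Ginibre matrix from a direct sum of two-by-two Jordan blocks. Any calculation that has this transform as its only input gives the same answer for both. The transform does detect block structure close to the hermitian limit, where the necessary block size diverges at least as a power of $1/(1-|\mu|)$.

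Several questions remain open. We have not shown that $k(\mu)$ is finite for any $0<|\mu|<1$, and we have not optimized the exponent $1/60$. The negative statements of Theorem \ref{T3} concern Jordan models and do not exclude other blocks. Finally, our examples are not given by polynomial potentials $V(X,X^\dagger)$, and we do not know whether a non-quadratic polynomial potential can have a linear R transform.

\appendix

\section{}
\label{AA}

In this appendix we prove (\ref{inv}). For large $|q|$ the series converges uniformly, because $|m_n|\le C^n$ for $n\ge2$ and $P=O(1/|q|)$. Both sides are real-analytic, so we may assume that $w$ is large.

Let $\mathcal{E}\Phi(q)=\frac12\frac{d}{d\kappa}\Phi(\kappa q)|_{\kappa=1}$, and put $y=f/(f-1)$. For $|T-1|\le1/2$ let $\xi=\xi(q,T)$ be the small solution of
\begin{equation}
\label{xi}
\frac{\xi}{(1-\xi)^2}=\frac{w^2T}{(|q|^2-T)^2} \ .
\end{equation}
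It is analytic in $T$, it is $O(|q|^{-2})$, and $\mathcal{E}\xi=-T\partial_T\xi$. The symbol $\oint$ denotes $1/(2\pi i)$ times the integral over a fixed small circle around $f=1$, on and inside which $T(f)$ is analytic and $|T(f)-1|<1/2$. For large $w$ we have $|\xi y|<1/2$ on this circle.

We first show that
\begin{equation}
\label{In}
I_n(T)\equiv(2n-1)\int_0^T\left(\frac{(T-t)^2}{T}\right)^{n-1}P_n(t)\,dt=\frac{\xi^n}{1+\xi} \ .
\end{equation}
For large $|q|$ the function $P_n(t)$ is analytic in $|t|<2$. By analyticity and scaling it suffices to take $T=1$. Then $I_n$ is $2n-1$ times the integral of $[(1-|\lambda|^2)P(q,\lambda)]^{2n}$ over the unit disk with the hyperbolic measure $d^2\lambda/(\pi(1-|\lambda|^2)^2)$.

A M\"obius automorphism $\gamma$ of the disk extends to an isometry of the hyperbolic half-space $w>0$. It satisfies $P(\gamma q,\gamma\lambda)|\gamma'(\lambda)|=P(q,\lambda)$ and $1-|\gamma\lambda|^2=|\gamma'(\lambda)|(1-|\lambda|^2)$ \cite{be}, so $I_n$ is invariant. So is $(|q|^2-1)/(2w)$, which is the hyperbolic sine of the signed distance from the unit hemisphere. We may therefore move $q$ to the axis $z=0$, $w>1$, where $\xi=w^{-2}$. There the substitution $s=(1-t)/(t+w^2)$ gives
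\begin{equation}
I_n=(2n-1)\int_0^1\frac{w^{2n}(1-t)^{2n-2}}{(t+w^2)^{2n}}\,dt=\frac{w^{2-2n}}{1+w^2}=\frac{\xi^n}{1+\xi} \ .
\end{equation}

Next we calculate $\mathcal{E}\Phi_X$. Let $A$ and $B$ be free hermitian operators, where $A$ has the symmetrized singular value distribution of $X$ and $B$ takes the values $\pm|z|$ with equal weights. The symmetrized singular value distribution of $X-z$ is that of $A+B$ \cite{hl}.

Put $g=\tau((iw-A-B)^{-1})$. The subordination theorem \cite{bi} provides numbers $\omega_1,\omega_2$ with imaginary parts at least $w$ and with $\omega_1+\omega_2=iw+1/g$. They have the property that the conditional expectations of $(iw-A-B)^{-1}$ onto the algebras of $A$ and $B$ are $(\omega_1-A)^{-1}$ and $(\omega_2-B)^{-1}$. By symmetry, $g$, $\omega_1$ and $\omega_2$ are purely imaginary. Differentiating $\Phi_{\kappa X}(q)=\Phi_X(q/\kappa)+\log\kappa^2$ at $\kappa=1$, we get
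\begin{equation}
\mathcal{E}\Phi_X=1+\RE\tau\left(A(iw-A-B)^{-1}\right)=\omega_1g\equiv f_* \ .
\end{equation}
This is the value of $f$ in (\ref{Tdef}) at $\zeta=\omega_1^2$, and it is close to $1$ for large $w$.

Put $\beta=\omega_1-1/g$. At $f=f_*$ we have $T=\omega_1\beta$ and $y=\omega_1/\beta$. The relation $g=\omega_2/(\omega_2^2-|z|^2)$ becomes $|z|^2=(iw-\omega_1)(iw-\beta)$, and hence
\begin{equation}
(|q|^2-T)^2=-w^2(\omega_1+\beta)^2=-w^2T\,(2+y+1/y) \ .
\end{equation}
Comparison with (\ref{xi}) gives $\xi=-1/y$. So $f_*$ is a zero of the function $1+y\,\xi(q,T(f))$. This function has one simple pole inside the circle, at $f=1$, and its winding number is zero. Thus $f_*$ is its only zero there, and the residue theorem gives
\begin{equation}
\label{EPhi}
\mathcal{E}\Phi_X=1-\oint\log(1+\xi y)\,df \ .
\end{equation}
For a Haar unitary operator $T(f)\equiv1$ and the potential is $L(1)$. In this case we obtain $\mathcal{E}L(1)=1/(1+\xi_1)$, where $\xi_1=\xi(q,1)$.

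Now we evaluate the right hand side of (\ref{inv}). The identity $\partial_\lambda\partial_{\bar\lambda}\log(|z-\lambda|^2+w^2)=P^2$ implies $(tL')'=P_1$. The first term and the term $n=1$ therefore add up to
\begin{equation}
\int L\,dF+\int_0^1F(s)L'(s)\,ds=L(1) \ .
\end{equation}

Let $W$ be the sum of the terms with $n\ge2$, and insert (\ref{mn}). Under the residue we may change the upper limit of the $t$ integral from $1$ to $T(f)$. The difference is $O((f-1)^{2n-1})$, which cancels the pole of order $n-1$. Hence
\begin{equation}
W=\sum_{n\ge2}\frac{(-1)^{n-1}}{n(n-1)}\oint fy^{n-1}I_n(T)\,\frac{T'(f)}{T(f)}\,df \ .
\end{equation}
We apply $\mathcal{E}I_n=-T\partial_TI_n$ and integrate by parts, using $(fy^{n-1})'=ny^{n-1}-(n-1)y^n$. With (\ref{In}) this gives
\begin{equation}
\mathcal{E}W=\oint\sum_{n\ge2}\frac{(-1)^{n-1}\xi^n}{1+\xi}\left(\frac{y^{n-1}}{n-1}-\frac{y^n}{n}\right)df
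=\oint\left(\frac{\xi y}{1+\xi}-\log(1+\xi y)\right)df \ .
\end{equation}
The first term in the last integral contributes $\xi_1/(1+\xi_1)$. By (\ref{EPhi}) we conclude that $\mathcal{E}W=\mathcal{E}\Phi_X-\mathcal{E}L(1)$. So $\Phi_X-L(1)-W$ is constant along rays. It tends to zero at infinity, which proves (\ref{inv}).

\section{}
\label{AB}

In this appendix we prove the estimates (\ref{est1}) and (\ref{est2}). Letting $z\to\pm i\infty$ in $\|Y-z\|=\|X-z\|$ shows that $\|K\|\le\|K_0\|=2$.

We begin with (\ref{est1}). On the full Fock space $K_0=\ell+\ell^\dagger$, where $\ell^\dagger A\ell=\tau(A)$ for every function $A$ of $H_0$. If $A$ is positive and invertible and $t>0$, then
\begin{equation}
\label{leh}
A\mp tK_0+t^2\tau(A^{-1})=(A^{1/2}\mp tA^{-1/2}\ell)^\dagger(A^{1/2}\mp tA^{-1/2}\ell)\ge0 \ .
\end{equation}
This is the elementary half of Lehner's formula for the spectral edge \cite{le}.

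Let $x$ be the center of $I$, put $D=H-x$ and $D_0=H_0-x$, and assume $\epsilon=\delta/d\le1/2$. For $z=x+iy$ with $2\delta y=\pm t$ we have
\begin{equation}
(Y-z)^\dagger(Y-z)-y^2=(D+i\delta K)^\dagger(D+i\delta K)\mp tK \ ,
\end{equation}
and the Cauchy-Schwarz inequality gives
\begin{equation}
(1-\epsilon)D^2-4\epsilon d^2\le(D+i\delta K)^\dagger(D+i\delta K)\le(1+\epsilon)D^2+8\epsilon d^2 \ .
\end{equation}
The same relations hold for $X$, $D_0$ and $K_0$.

Take $A=(1-\epsilon)(D_0^2+d^2)$ in (\ref{leh}). The semicircle density is at most $1/\pi$, so $\tau(A^{-1})\le1/((1-\epsilon)d)$. It follows that
\begin{equation}
(X-z)^\dagger(X-z)-y^2\ge-d^2-4\epsilon d^2-\frac{t^2}{(1-\epsilon)d} \ .
\end{equation}
By equivalence $Y$ obeys the same bound almost surely. Therefore
\begin{equation}
\pm tK\le(1+\epsilon)D^2+(1+12\epsilon)d^2+\frac{t^2}{(1-\epsilon)d} \ .
\end{equation}
We compress this by $\Pi_I$, on whose range $D^2\le d^2$, and choose $t^2=2d^3$. This gives $\|\Pi_IK\Pi_I\|\le(2\sqrt2+O(\epsilon))\sqrt d$, which is (\ref{est1}).

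We turn to (\ref{est2}). For $z=x+i\eta$ with $\eta\ge4\delta$ consider the identity
\begin{equation}
\label{diff}
(z-Y)^{-1}-(z-Y^\dagger)^{-1}=2i\delta\,(z-Y)^{-1}K(z-Y^\dagger)^{-1} \ .
\end{equation}
Write $\|A\|_2^2=\tau(A^\dagger A)$. The squared norm of the left hand side is
\begin{equation}
\|(z-Y)^{-1}\|_2^2+\|(\bar z-Y)^{-1}\|_2^2-2\RE\tau\left((z-Y)^{-1}(\bar z-Y)^{-1}\right) \ .
\end{equation}
The first two terms are fixed by singular value distributions. By partial fractions, the third is fixed by the first part of $\mathcal{G}$ at $w\to0$. So the norm of (\ref{diff}) is the same for $X$ and $Y$.

On the right hand side we use
\begin{equation}
(z-Y)^{-1}=\left(1-i\delta(z-H)^{-1}K\right)^{-1}(z-H)^{-1} \ , \qquad
(z-Y^\dagger)^{-1}=(z-H)^{-1}\left(1+i\delta K(z-H)^{-1}\right)^{-1} \ .
\end{equation}
The outer factors are $1+O(\delta/\eta)$ in operator norm. Doing the same for $X$ and using freeness, we obtain, uniformly in $x$,
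\begin{equation}
\label{hs}
\left\langle\frac1p\sum_{a,b}\frac{|K_{ab}|^2}{|z-h_a|^2|z-h_b|^2}\right\rangle=\left(1+O(\delta/\eta)\right)\left[\tau\left(|z-H_0|^{-2}\right)\right]^2 \ .
\end{equation}

Let $M$ be the symmetric measure on the real axis defined by $\int g\,dM=\langle\frac1p\sum_{a,b}|K_{ab}|^2g(h_b-h_a)\rangle$. Let $\rho$ be the density of the difference of two independent standard semicircular numbers. It is bounded and continuous, and
\begin{equation}
\rho(0)=\int_{-2}^2\frac{4-h^2}{4\pi^2}\,dh=\frac8{3\pi^2} \ .
\end{equation}
We integrate (\ref{hs}) over $x$, using
\begin{equation}
\int\frac{dx}{|z-h|^2|z-h'|^2}=\frac{2\pi}{\eta\left((h-h')^2+4\eta^2\right)} \ .
\end{equation}
After renaming $2\eta$ as $\eta$ this yields
\begin{equation}
\label{poisson}
\int\frac{\eta\,dM(s)}{s^2+\eta^2}=\left(1+O(\delta/\eta)\right)\int\frac{\eta\,\rho(s)\,ds}{s^2+\eta^2} \ .
\end{equation}

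Take any sequence of models and scales with $d\to0$ and $\delta/d\to0$. Define rescaled measures by $\int g\,dM_d=d^{-1}\int g(s/d)\,dM(s)$. By (\ref{poisson}), for every $\eta>0$,
\begin{equation}
\int\frac{\eta\,dM_d(s)}{s^2+\eta^2}\longrightarrow\pi\rho(0) \ .
\end{equation}
The measures $dM_d/(1+s^2)$ thus have bounded mass on the compactified real axis. Consider any limit point. Letting $\eta\to\infty$ shows that it has no mass at infinity. It is symmetric, so uniqueness of the Stieltjes transform in the variable $s^2$ identifies it as $\rho(0)\,ds/(1+s^2)$. Consequently
\begin{equation}
\frac1{d^2}\int\Lambda_d\,dM=\int\Lambda_1\,dM_d\longrightarrow\rho(0)\int\Lambda_1(s)\,ds=\frac8{3\pi^2} \ .
\end{equation}
Since the sequence was arbitrary, (\ref{est2}) holds uniformly.

\end{document}
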